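\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,vmargin=1in,hmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathcal E}
\newcommand{\brho}{\bar\rho}
\newcommand{\wt}{\widetilde}

\title{A Simple Proof of the Optimal Rate for User-Level Private\\
Stochastic Convex Optimization with Heavy Tails}
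\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit stochastic convex optimization under $(\eps,\delta)$-user-level
differential privacy when only the second and $k$th moments of the gradients
are bounded. \citet{lowy2026user} recently found the minimax excess risk up to
logarithmic factors. We give a short proof of both halves of that theorem. Our
algorithm keeps one model per user, couples the models by a sum-of-norms
penalty, and releases one noisy weighted average per localization phase. Its
analysis rests on three deterministic lemmas and on Bernstein's inequality at a
single fixed point, so adaptively chosen gradients never need to be controlled.
The three terms of the lower bound come from one fingerprinting calculation.
The proofs also give fewer logarithmic factors, constants independent of $k$,
and weaker hypotheses.
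\end{abstract}

\section{Introduction}

In \textit{stochastic convex optimization} (SCO), a learner uses samples from a
distribution $P$ to approximately solve
\[
 F^*:=\min_{w\in\W}F(w),\qquad F(w):=\E_{z\sim P}[f(w,z)].
\]
Here each $f(\cdot,z)$ is convex, and $\W\subset\R^d$ is compact and convex with
diameter $D>0$. The \textit{excess risk} of $w$ is $F(w)-F^*$. We consider $nm$
i.i.d.\ samples divided among $n$ users, and we require \textit{user-level
differential privacy} (DP), which hides all $m$ samples of any one user at once
\citep{dwork2006,levy2021}.

For uniformly Lipschitz losses, the optimal rate was obtained by
\citet{bassily2023} and \citet{asiliu2024}. The \textit{heavy-tailed} model
replaces the Lipschitz bound by
\begin{equation}\label{eq:strong}
 \E\Big[\sup_{w\in\W}\|\nabla f(w,z)\|^j\Big]\le G_j^j,\qquad j\in\{2,k\},
\end{equation}
where $k\ge2$ and $0<G_2\le G_k$ are public. The main theorem of
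\citet[Theorems~4.5 and~4.6]{lowy2026user} says that, with
$\wt\Omega(1/\eps)$ users and small $\delta$, the minimax excess risk
under~\eqref{eq:strong} is $D\min\{G_2,\err_{n,m}\}$ up to logarithms, where
\begin{equation}\label{eq:rate}
 \err_{n,m}:=\frac{G_2}{\sqrt{nm}}+\frac{G_2\sqrt d}{n\eps\sqrt m}
 +\min_{j\in\{2,k\}}G_j\left(\frac{\sqrt d}{nm\eps}\right)^{1-1/j}.
\end{equation}

\subsection{Our contributions}

The known upper bound runs noisy gradient descent and queries the same users
many times. Its privacy proof combines AboveThreshold, a coupling of random
outlier filters, and advanced composition. Its utility proof uses privacy to
transfer concentration bounds to adaptive iterates. It then needs the
Fuk--Nagaev inequality, a martingale analysis of biased SGD, a generalization
bound for empirical minimizers, and confidence boosting. This raises:

\begin{center}
\fbox{\parbox{0.7\linewidth}{\textbf{Question 1.} Can the optimal rate be
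proved without analyzing a trajectory of private gradient queries?}}
\end{center}

\paragraph{Contribution 1: An upper bound from one release per phase.}
Theorem~\ref{thm:upper} gives such a proof, and uses none of the tools just
listed. Each phase is analyzed at one point of $\W$. As a result, we need only
the following weakening of~\eqref{eq:strong}:
\begin{equation}\label{eq:weak}
 \sup_{w\in\W}\E\|\nabla f(w,z)\|^j\le G_j^j,\qquad j\in\{2,k\}.
\end{equation}

The known lower bound treats the terms of~\eqref{eq:rate} separately, by a
two-point test, Gaussian fingerprinting, and a subsampling reduction. We
therefore also ask:

\begin{center}
\fbox{\parbox{0.7\linewidth}{\textbf{Question 2.} Does a single argument give
all three terms of the lower bound?}}
\end{center}

\paragraph{Contribution 2: A lower bound from one calculation.}
Theorem~\ref{thm:lower} derives the whole rate from one inequality for one
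finitely supported family of distributions.

Table~\ref{tab:compare} shows that these two theorems imply the rates of
\citet{lowy2026user} throughout the parameter range stated there. We do not
match that paper's separate runtime bound. Our algorithm evaluates $O(n^3m^2)$
gradients in expectation under~\eqref{eq:strong}, whereas the earlier one
evaluates $\wt O(n^2m^2)$ in the worst case. Appendix~\ref{app:proofs} contains
the full proofs.

\begin{table}[ht]
\centering
\caption{User-level DP SCO with heavy tails, with
$\Lambda=\log(enmd/(\eps\delta\beta))$ and failure probability $\beta$.}
\label{tab:compare}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Result & Excess risk & Restrictions\\
\midrule
\citet{lowy2026user}, upper & $D\min\{G_2,C_k\Lambda^6\err_{n,m}\}$
 & \eqref{eq:strong}; $n\ge C_k\Lambda^6/\eps$\\
\textbf{Theorem~\ref{thm:upper}} & $D\min\{G_2,C\Lambda^3\err_{n,m}\}$
 & \eqref{eq:weak}; $n\ge800\Lambda^2/\eps$\\
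\midrule
\citet{lowy2026user}, lower & $c_kD\min\{G_2,\err_{n,m}\}$
 & $\delta\le c\min\{1/(nm),\eps^2/d\}$\\
\textbf{Theorem~\ref{thm:lower}} & $\frac1{288}D\min\{G_2,\err_{n,m}\}$
 & $\delta\le\eps/\sqrt d$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Challenges and techniques}

\paragraph{Upper bound.}
Localization \citep{feldman2020,asi2024heavy} reduces SCO to estimating the
minimizer $x$ of a regularized population loss. Two obvious estimators have
opposite defects. Sample-and-aggregate \citep{nissim2007} lets every user solve
their own problem and privately averages the answers, but averaging does not
reduce their common bias. Minimizing the pooled loss is accurate, but one user
can move the answer a long way.

We interpolate between the two by \textbf{coupling the local models} with a
penalty on their pairwise distances. This penalty is familiar from convex
clustering and robust consensus \citep{hocking2011,benameur2016,peng2021}. One
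user exerts only a small force on each other model, so replacing that user
moves the other models by a bounded amount \emph{in total}. Together, however,
the forces cancel the differences between the users' gradients at $x$, leaving
only the error of their average. We then release a weighted mean in the style
of \citet{ashtiani2022} and \citet{tsfadia2022}.

The same stability bound handles heavy tails. In the analysis, we delete the
few samples with a large gradient at $x$, and charge each deletion as the
replacement of one user.

\paragraph{Lower bound.}
We apply fingerprinting \citep{bun2014,dwork2015,kamath2019}, in its
score-function form \citep{cai2023}, directly to a rare-outlier mixture
\citep{barber2014}. If a sample is nonzero with probability $p$, a user's score
in a fixed direction has expected size $O(\min\{\sqrt{mp},mp\})$. The two
branches give the two privacy terms, and ignoring privacy gives the sampling
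term. Appendix~\ref{app:related} compares these arguments with earlier work.

\section{Preliminaries}

Norms are Euclidean, $\Pi_\W$ is the projection onto $\W$, and user $i$ has
samples $z_{i,1},\dots,z_{i,m}$. We take $0<\eps\le1$. For the upper bound we
take $0<\delta<1/2$ and $0<\beta<1/4$, so that
$\Lambda:=\log(enmd/(\eps\delta\beta))>3$. The symbols $C$, $C_0$ and
$\lesssim$ refer to universal constants.

\begin{definition}[User-level DP]
Two laws $\mu,\mu'$ are \emph{$(\eps,\delta)$-close} if
$\mu(E)\le e^\eps\mu'(E)+\delta$ and $\mu'(E)\le e^\eps\mu(E)+\delta$ for every
event $E$. An algorithm is \emph{$(\eps,\delta)$-user-level DP} if its output
laws are $(\eps,\delta)$-close on any two datasets that differ only in the
samples of one user.
\end{definition}

\paragraph{SCO assumptions.}
As in \citet{lowy2026user}, every sample loss is convex and differentiable on a
neighborhood of $\W$, and $F$ is finite. Convexity gives
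$F(w)-F(w')\le\langle\E\nabla f(w,z),w-w'\rangle$, so $F$ is $G_2$-Lipschitz
under~\eqref{eq:weak}. For $w_0\in\W$ and $\lambda>0$, the \emph{proximal point}
\[
 x=x(w_0,\lambda):=\arg\min_{w\in\W}\Big\{F(w)+\frac\lambda2\|w-w_0\|^2\Big\}
\]
satisfies the first-order condition
\begin{equation}\label{eq:foc}
 \langle\E\nabla f(x,z)+\lambda(x-w_0),\,w-x\rangle\ge0\qquad(w\in\W).
\end{equation}
Differentiation under the expectation is valid because the difference quotients
of $f(\cdot,z)$ along the segment from $x$ to $w$ lie between the integrable
derivatives at its endpoints. We also use \emph{quadratic growth}: if $v$
minimizes a $\lambda$-strongly convex $\Psi$ on a convex set, then
$\Psi(y)\ge\Psi(v)+\frac\lambda2\|y-v\|^2$ on that set.

\paragraph{Standard tools.}
Besides basic composition and post-processing, we cite only the following.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=2pt]
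\item \emph{Laplace and Gaussian mechanisms} \citep[Theorems~3.6
and~3.22]{dworkroth}. Two shifts of $\operatorname{Lap}(2\Gamma/\eps)$ at
distance at most $\Gamma$ are $(\eps/2,0)$-close. Two such shifts of
$\mathcal N(0,\sigma^2I_d)$ are $(\eps/2,\delta)$-close if
$\sigma\ge3\Gamma\sqrt\Lambda/\eps$.
\item \emph{Gaussian norm bound.} If $\zeta\sim\mathcal N(0,\sigma^2I_d)$, then
$\Pr(\|\zeta\|>\sigma(\sqrt d+\sqrt{2\Lambda}))\le e^{-\Lambda}$.
\item \emph{Bernstein's inequality for vectors} \citep{pinelis1994}.
Independent centered $Y_i\in\R^d$ with $\|Y_i\|\le B$ and
$\sum_i\E\|Y_i\|^2\le V$ satisfy
$\Pr(\|\sum_iY_i\|\ge t)\le2\exp(-t^2/(2V+2Bt/3))$. Hence, if $\|X\|\le L$ and
$\E\|X\|^2\le G_2^2$, an average of $K$ independent copies of $X$ is within
$2G_2\sqrt{\Lambda/K}+2L\Lambda/K$ of $\E X$, except with probability
$2e^{-\Lambda}$.
\end{enumerate}

\section{Optimal excess risk under norm-moment bounds}\label{sec:sco}

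\subsection{Upper bound: Localized Sample-and-Aggregate with Coupled Models}

\subsubsection{Localization reduces SCO to estimating a proximal point}

We use a bare form of the population localization of \citet{asi2024heavy}.

\begin{lemma}[Localization]\label{lem:loc}
Let $\Delta>0$, let $T\ge0$ satisfy $2^T\Delta\ge G_2$, and put
$\lambda_t=2^t\Delta/D$. If $w_0,\dots,w_T\in\W$ satisfy
$\|w_t-x(w_{t-1},\lambda_t)\|\le\Delta/\lambda_t$ for $1\le t\le T$, then
$F(w_T)-F^*\le3D\Delta$.
\end{lemma}

The task is thus to estimate $x(w_0,\lambda)$ privately from a block of $s$
fresh users.

\subsubsection{Coupled local models}

Fix $\lambda,R>0$. Let $h=(h_1,\dots,h_s)$ be differentiable $\lambda$-strongly
convex functions on $\W$, and let $v(h)$ be the minimizer over $\W^s$ of
\begin{equation}\label{eq:psi}
 \Psi_h(v):=\sum_{i=1}^sh_i(v_i)+\frac Rs\sum_{i<l}\|v_i-v_l\|.
\end{equation}
We compare points, and $s$-tuples of points, in the truncated metrics
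\[
 \rho(y,y'):=\min\Big\{1,\frac{\|y-y'\|}r\Big\},\qquad
 \brho(v,v'):=\frac1s\sum_{i=1}^s\rho(v_i,v_i'),\qquad r:=\frac{2R}\lambda.
\]
Write $[y]:=(y,\dots,y)$ for a constant tuple. The first lemma needs no bound
on the gradients, and the second involves gradients at only one point.

\begin{lemma}[Stability]\label{lem:stable}
If $h$ and $h'$ differ in one entry, then $\brho(v(h),v(h'))\le2/s$.
\end{lemma}

\begin{lemma}[Accuracy]\label{lem:accurate}
Let $x\in\W$ and $g\in\R^d$ satisfy $\langle g,w-x\rangle\ge0$ for all
$w\in\W$. Put $\xi_i=\nabla h_i(x)-g$ and $\bar\xi=s^{-1}\sum_i\xi_i$. If
$\|\xi_i-\xi_l\|\le R$ for all $i,l$, then $\brho(v(h),[x])\le\|\bar\xi\|/R$.
\end{lemma}

\subsubsection{Estimating the proximal point: a noisy weighted mean}

For a tuple $v$, define weights, their average, and (when $N(v)>0$) a weighted
mean by
\[
 \omega_i:=\big(1-3\brho([v_i],v)\big)_+,\qquad
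 N(v):=\frac1s\sum_i\omega_i,\qquad
 M(v):=\frac{\sum_i\omega_iv_i}{\sum_i\omega_i}.
\]
In particular, $N([x])=1$ and $M([x])=x$. The next lemma therefore serves for
both privacy and utility.

\begin{lemma}[The weighted mean is Lipschitz]\label{lem:mean}
Let $\eta=\brho(v,v')$. Then $|N(v)-N(v')|\le6\eta$. If moreover $\eta\le1/3$
and $N(v),N(v')>0$, then $\|M(v)-M(v')\|\le7r\eta/\max\{N(v),N(v')\}$.
\end{lemma}

\begin{algorithm}[H]
\caption{Private proximal step}\label{alg:prox}
\textbf{Input:} A block of $s$ users, a center $w_0\in\W$, and $\lambda>0$.
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item Set
\[
 q=\min\Big\{\frac{\sqrt d}{s\eps},\frac1{500}\Big\},\qquad
 L=\min_{j\in\{2,k\}}G_j\Big(\frac mq\Big)^{1/j},\qquad
 R=4G_2\sqrt{\frac\Lambda m}+\frac{4L\Lambda}m.
\]
\item Let $h_i(w)=\frac1m\sum_af(w,z_{i,a})+\frac\lambda2\|w-w_0\|^2$.
Deterministically compute a tuple $v$ with $\brho(v,v(h))\le1/s$, for example
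$v(h)$ itself.
\item If $N(v)=0$ or $N(v)+\operatorname{Lap}(48/(s\eps))<1/2$, return $w_0$.
\item Return $\Pi_\W(M(v)+\zeta)$, where $\zeta\sim\mathcal N(0,\sigma^2I_d)$
and $\sigma=336\,r\sqrt\Lambda/(s\eps)$.
\end{enumerate}
\end{algorithm}

\begin{proposition}[Private proximal step]\label{prop:prox}
There is a universal $C_0\ge1$ such that the following holds whenever
$400\Lambda/\eps\le s\le n$. For all fixed $w_0$ and $\lambda$,
Algorithm~\ref{alg:prox} is $(\eps,\delta)$-user-level DP.
Under~\eqref{eq:weak}, with probability at least $1-\beta s/n$, its output is
within $C_0\Lambda^2\err_{s,m}/\lambda$ of $x(w_0,\lambda)$.
\end{proposition}

\paragraph{Proof overview.}
By Lemmas~\ref{lem:stable} and~\ref{lem:mean}, one user changes $N$ by
$O(1/s)$, and changes $M$ by $O(r/s)$ unless $N$ is small. This is the setting
of propose-test-release \citep{dworklei}. For utility, deleting the samples
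whose gradient at $x$ is longer than $L$ changes $O(sq+\Lambda)$ users. After
the deletion, (F3) verifies the hypothesis of Lemma~\ref{lem:accurate}.

\subsubsection{The final upper bound}

\begin{algorithm}[H]
\caption{User-level private SCO}\label{alg:sco}
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item Set $s=\lfloor n/\Lambda\rfloor$ and $\Delta=C_0\Lambda^2\err_{s,m}$. Let
$T\ge0$ be the least integer with $2^T\Delta\ge G_2$. Fix $w_0\in\W$.
\item For $t=1,\dots,T$, let $w_t$ be the output of Algorithm~\ref{alg:prox} on
$s$ fresh users, with center $w_{t-1}$ and parameter $\lambda_t=2^t\Delta/D$.
\item Return $w_T$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[SCO upper bound]\label{thm:upper}
Let $n\ge800\Lambda^2/\eps$. Then Algorithm~\ref{alg:sco} is
$(\eps,\delta)$-user-level DP. If~\eqref{eq:weak} holds, and in particular
if~\eqref{eq:strong} holds, then with probability at least $1-\beta$,
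\[
 F(w_T)-F^*\le D\min\{G_2,\;C\Lambda^3\err_{n,m}\}.
\]
\end{theorem}

\paragraph{Runtime.}
The projected subgradient method implements Step~2 of Algorithm~\ref{alg:prox}
in expected polynomial time under~\eqref{eq:strong}; see
Appendix~\ref{app:runtime}. The proof of Theorem~\ref{thm:upper} does not
depend on this.

\subsection{Lower bound}

\begin{theorem}[SCO lower bound]\label{thm:lower}
Let $\W$ be a ball of diameter $D$, let $f(w,z)=-\langle w,z\rangle$, and let
$0\le\delta\le\eps/\sqrt d$. For every $(\eps,\delta)$-user-level DP algorithm
with output $\widehat w\in\W$, some $P$ satisfying~\eqref{eq:strong} has
\[
 \E[F(\widehat w)-F^*]\ge\frac D{288}\min\{G_2,\err_{n,m}\}.
\]
\end{theorem}

Choosing $\beta=1/(8nm)$ turns Theorem~\ref{thm:upper} into a bound in
expectation, which meets Theorem~\ref{thm:lower} within a factor
$O(\Lambda^3)$.

\paragraph{Proof overview.}
A sample is zero with probability $1-p$ and is otherwise a scaled random sign
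vector with bias $\theta$. Small excess risk requires the output to align with
$\theta$. Integration by parts expresses this alignment as a correlation with
the users' scores, which we bound with and without privacy. Two choices of $p$
then give the theorem.

\section{Conclusion}

Coupling the users' models makes sample-and-aggregate optimal for heavy-tailed
user-level SCO, and it confines the probabilistic analysis to one fixed point
per phase. The same step recovers the norm-moment mean-estimation upper bound
of \citet{lowy2026user} (Remark~\ref{rem:mean}). We have not revisited that
paper's mean-estimation lower bound or its directional-moment result. It would
be interesting to know whether a faster solver for~\eqref{eq:psi} can match the
runtime of noisy gradient descent.

\subsection*{AI use statement}
An AI model produced the proofs and the text of this paper.

\clearpage
\appendix
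\section*{Appendix}

\section{Additional comparisons}\label{app:related}

\paragraph{Output perturbation.}
The closest algorithm in outline is that of \citet{ghazi2023}, who combine
localization with one noisy minimizer per phase for Lipschitz losses. They
search over subsets of users to certify small deletion sensitivity, and their
noise grows at least as $\eps^{-2}$. For item-level pure DP with heavy tails,
\citet{lowy2026pure} perturbs the minimizer of a Lipschitz extension, computed
by tying one copy of the model per sample to a central copy. The black-box
evaluator of \citet{afzali2026} also applies to user-level optimization, but
needs a number of users polynomial in $d$.

\paragraph{Sum-of-norms penalties.}
The objective~\eqref{eq:psi} is the network lasso \citep{hallac2015} on a
complete graph. \citet{benameur2016} and \citet{peng2021} show that penalties
of this kind force consensus when they are large enough, and that they limit
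the influence of faulty agents. Lemmas~\ref{lem:accurate} and~\ref{lem:stable}
are quantitative versions of these two principles. \citet{zhu2022} combine a
related penalty with privatized messages in an iterative protocol. What we add
is the observation that stability in the metric $\brho$ permits a single
private release at the optimal noise level, and also absorbs the heavy tails.

\paragraph{Private aggregation and fingerprinting.}
Steps~3 and~4 of Algorithm~\ref{alg:prox} adapt the weighted average of
\citet{ashtiani2022}, a deterministic relative of FriendlyCore
\citep{tsfadia2022}. We replace neighbor counts by truncated distances because,
in our setting, one user moves every point slightly. In the lower bound, the
integration by parts and the comparison with a resampled user are the usual
fingerprinting steps. \citet{ullah2024} use sign vectors with small bias for
private SCO. The idea of bounding alignment, and the scaling of the outliers to
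meet both moment bounds, are taken from \citet{lowy2026user}.

\section{Proofs for Section~\ref*{sec:sco}}\label{app:proofs}

\subsection{Upper bound}

\subsubsection{Localization}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Let $x_0$ minimize $F$ on $\W$, and let $x_t=x(w_{t-1},\lambda_t)$ for $t\ge1$.
Then $\|w_t-x_t\|\le2^{-t}D$ for $0\le t\le T$. Comparing $x_t$ with $x_{t-1}$
in the objective that defines $x_t$ gives
\[
 F(x_t)\le F(x_{t-1})+\frac{\lambda_t}2\|x_{t-1}-w_{t-1}\|^2
 \le F(x_{t-1})+2^{1-t}D\Delta.
\]
Hence $F(x_T)\le F^*+2D\Delta$. Finally,
$F(w_T)-F(x_T)\le2^{-T}DG_2\le D\Delta$.
\end{proof}

\subsubsection{Coupled local models}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $v=v(h)$ and $v'=v(h')$, and let $u$ be the changed entry. Freeze
coordinate $u$ at $v_u$ in $\Psi_h$ and at $v'_u$ in $\Psi_{h'}$. This gives two
$\lambda$-strongly convex functions of $(y_i)_{i\ne u}$, minimized at
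$(v_i)_{i\ne u}$ and $(v_i')_{i\ne u}$ respectively. Up to a constant, their
difference is
\[
 \frac Rs\sum_{i\ne u}\big(\|y_i-v_u\|-\|y_i-v'_u\|\big),
\]
which is $(2R/s)$-Lipschitz in each $y_i$. Put $S=\sum_{i\ne u}\|v_i-v_i'\|$.
Cauchy--Schwarz and the sum of the two quadratic-growth inequalities give
\[
 \frac{\lambda S^2}s\le\lambda\sum_{i\ne u}\|v_i-v_i'\|^2\le\frac{2R}sS.
\]
Thus $S\le r$, and $\sum_i\rho(v_i,v_i')\le1+S/r\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accurate}]
Put $y_i=v(h)_i-x$ and $S=\sum_i\|y_i\|$. Strong convexity and
$\langle g,y_i\rangle\ge0$ give
\[
 0\ge\Psi_h(v(h))-\Psi_h([x])
 \ge\sum_i\langle\xi_i,y_i\rangle+\frac\lambda2\sum_i\|y_i\|^2
   +\frac Rs\sum_{i<l}\|y_i-y_l\|.
\]
The penalty absorbs the fluctuations of the $\xi_i$, because
\[
 \sum_i\langle\xi_i-\bar\xi,y_i\rangle
 =\frac1s\sum_{i<l}\langle\xi_i-\xi_l,y_i-y_l\rangle
 \ge-\frac Rs\sum_{i<l}\|y_i-y_l\|.
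\]
Therefore $0\ge-\|\bar\xi\|S+\lambda S^2/(2s)$, and
$\brho(v(h),[x])\le S/(sr)\le\|\bar\xi\|/R$.
\end{proof}

\subsubsection{Estimating the proximal point}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Let $a_i=\brho([v_i],v)$, and use primes for quantities computed from $v'$. The
triangle inequality for $\brho$ gives
\[
 |a_i-a_i'|\le\rho(v_i,v_i')+\eta,\qquad
 \rho(v_i,v_l)\le a_i+a_l,\qquad
 \rho(v_i',v_l)\le a_i'+\eta+a_l.
\]
The first bound yields $s^{-1}\sum_i|\omega_i-\omega_i'|\le6\eta$, which proves
the first claim.

Now let $\eta\le1/3$ and $N,N'>0$. A weight $\omega_i$ is positive only if
$a_i<1/3$. By the other two bounds, every point of positive weight in either
tuple is at distance less than $r$ from every point of positive weight in $v$,
and hence from $M$. Since $\sum_i\omega_i(v_i-M)=0$,
\[
 sN'(M'-M)=\sum_i\big[\omega_i'(v_i'-M)-\omega_i(v_i-M)\big].
\]
Let $\hat v_i=v_i'$ if $\omega_i'\ge\omega_i$, and $\hat v_i=v_i$ otherwise. The
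$i$th summand equals
\[
 (\omega_i'-\omega_i)(\hat v_i-M)+\min\{\omega_i,\omega_i'\}(v_i'-v_i).
\]
If the first term is nonzero, then $\hat v_i$ has positive weight, so
$\|\hat v_i-M\|\le r$. If the second is nonzero, then both weights are
positive, so $\|v_i'-v_i\|=r\rho(v_i,v_i')$. The summand thus has norm at most
$r|\omega_i-\omega_i'|+r\rho(v_i,v_i')$. Summing gives $N'\|M'-M\|\le7r\eta$,
and the same bound holds with $N$ by symmetry.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prox}]
The Laplace noise in Step~3 has magnitude at least $1/4$ with probability
$e^{-s\eps/192}\le e^{-\Lambda}\le\delta$.

\medskip\noindent\textbf{Privacy.}
Let $v,v'$ be computed from neighboring datasets. Step~2 and
Lemma~\ref{lem:stable} give $\brho(v,v')\le4/s$, so $|N(v)-N(v')|\le24/s<1/4$
by Lemma~\ref{lem:mean}. If $N(v)$ and $N(v')$ are both below $1/4$, each run
returns $w_0$ with probability at least $1-\delta$, and the outputs are
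$(0,\delta)$-close. Otherwise both are positive, and Lemma~\ref{lem:mean} gives
$\|M(v)-M(v')\|\le112r/s$. By (F1), the noisy values of $N$ are
$(\eps/2,0)$-close and the noisy values of $M$ are $(\eps/2,\delta)$-close. The
output is a fixed function of this pair, so privacy follows.

\medskip\noindent\textbf{Utility.}
Let $x=x(w_0,\lambda)$, which does not depend on the block. Put
$X=\nabla f(x,z)$ and $\wt X=X\one\{\|X\|\le L\}$. For the index $j$ that
attains the minimum defining $L$, we have $\E\|X\|^j\le qL^j/m$. Consequently,
\[
 \Pr(\|X\|>L)\le q/m,\qquad
 \|\E\wt X-\E X\|\le L^{1-j}\,\E\|X\|^j\le qL/m\le qR.
\]
Let $b$ count the samples with $\|\nabla f(x,z_{i,a})\|>L$, and form $\wt h$
from $h$ by replacing their losses with zero. We apply
Lemma~\ref{lem:accurate} to $\wt h$ with $g=\E X+\lambda(x-w_0)$,
as~\eqref{eq:foc} permits. Then $\xi_i=m^{-1}\sum_a\wt X_{i,a}-\E X$, where the
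$\wt X_{i,a}$ are independent copies of $\wt X$.

Except with probability $(2s+5)e^{-\Lambda}\le\beta s/n$, all of the following
hold.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item Every $\xi_i$ is within $R/2$ of $\E\wt X-\E X$, by (F3) with $K=m$.
\item $\|\bar\xi\|\le qR+2G_2\sqrt{\Lambda/(sm)}+R/(2s)$, by (F3) with $K=sm$.
\item $b\le2sq+\Lambda$, by Markov's inequality and
$\E e^b\le(1+2q/m)^{sm}\le e^{2sq}$.
\item The Laplace noise has magnitude below $1/4$, and
$\|\zeta\|\le\sigma(\sqrt d+\sqrt{2\Lambda})$ by (F2).
\end{enumerate}
By (i), $\|\xi_i-\xi_l\|\le R$ for all $i,l$. Pass from $v$ to $v(h)$, then to
$v(\wt h)$ by at most $b$ uses of Lemma~\ref{lem:stable}, and then to $[x]$ by
Lemma~\ref{lem:accurate}. This gives
\[
 \eta:=\brho(v,[x])\le\frac1s+\frac{2b}s+\frac{\|\bar\xi\|}R
 \le5q+\frac{3\Lambda}s+\frac{2G_2}R\sqrt{\frac\Lambda{sm}}.
\]
Since $s\ge400\Lambda>1200$, the right side is at most
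$\frac1{100}+\frac3{400}+\frac1{2\sqrt s}<\frac1{24}$. Lemma~\ref{lem:mean} with
$v'=[x]$ now gives $N(v)\ge3/4$ and $\|M(v)-x\|\le7r\eta$. By (iv), the test in
Step~3 passes.

Put $\alpha=\sqrt d/(s\eps)$, so that $q\le\alpha$ and $1/s\le\alpha$. The
output $w$ satisfies
\[
 \lambda\|w-x\|\le14R\eta+\lambda\|\zeta\|
 \lesssim G_2\sqrt{\frac\Lambda{sm}}+\Lambda\alpha R
 \lesssim\Lambda^2\Big(\frac{G_2}{\sqrt{sm}}+\frac{\alpha G_2}{\sqrt m}
   +\frac{\alpha L}m\Big).
\]
The first two terms in parentheses are those of $\err_{s,m}$. If $q=\alpha$,
then $\alpha L/m=\min_jG_j(\alpha/m)^{1-1/j}$ is its third term. Otherwise
$q=1/500$, so $L\le G_2\sqrt{500m}$ and $\alpha L/m\lesssim\alpha G_2/\sqrt m$.
\end{proof}

\subsubsection{The final SCO upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $s\ge n/(2\Lambda)\ge400\Lambda/\eps$. Also
$\Delta\ge G_2/\sqrt{nm}$, so $T\le1+\log_2\sqrt{nm}\le\Lambda$ and $Ts\le n$.
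Each user takes part in at most one phase. That phase is private by
Proposition~\ref{prop:prox}, and later phases post-process its output using
other users. This proves privacy.

Apply Proposition~\ref{prop:prox} to each phase, conditionally on the earlier
ones. The hypothesis of Lemma~\ref{lem:loc} fails with probability at most
$T\beta s/n\le\beta$. When it holds, the excess risk is at most
$3D\Delta\le6C_0D\Lambda^3\err_{n,m}$, because
$\err_{s,m}\le(n/s)\err_{n,m}$. The bound $DG_2$ holds at every point of $\W$.
\end{proof}

\begin{remark}[Mean estimation]\label{rem:mean}
The proof of Proposition~\ref{prop:prox} does not use boundedness of $\W$. Take
$\W=\R^d$, $f(w,z)=-\langle w,z\rangle$, $w_0=0$, $\lambda=1$, $s=n$, and
$v=v(h)$. Then $x=\E z$. Translating the data translates $M(v)$ and leaves
$N(v)$ unchanged, and the test passes on the event used above. Hence $G_2$ and
$G_k$ need only bound the \emph{centered} moments of $z$. We obtain error
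$C_0\Lambda^2\err_{n,m}$ with probability $1-\beta$ whenever
$n\ge400\Lambda/\eps$, which recovers the rate of
\citet[Theorem~3.1]{lowy2026user}.
\end{remark}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Center the ball at zero and write $\widehat w=(D/2)A$, so that $\|A\|\le1$. For
$p\in(0,1]$, set
\[
 L=\min_{j\in\{2,k\}}G_jp^{-1/j},\qquad
 \kappa=\min\{\sqrt{mp},mp\},\qquad
 H=\max\Big\{\frac1{\sqrt{nmp}},\frac{\sqrt d}{n\eps\kappa}\Big\},
\]
and $\gamma=\min\{1,H\}/12$.

\medskip\noindent\textbf{The hard family.}
Draw $\theta$ uniformly from $[-\gamma,\gamma]^d$. Given $\theta$, a sample is
$z=Lu/\sqrt d$. Here $u=0$ with probability $1-p$, and otherwise
$u\in\{\pm1\}^d$ has independent coordinates with means $\theta_l$. Since
$pL^j\le G_j^j$, condition~\eqref{eq:strong} holds. The excess risk is
\begin{equation}\label{eq:risk}
 F(\widehat w)-F^*=\frac{DLp}{2\sqrt d}\big(\|\theta\|-\langle A,\theta\rangle\big),
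 \qquad\text{and}\qquad
 \E\|\theta\|\ge\frac{\E\|\theta\|_1}{\sqrt d}=\frac{\gamma\sqrt d}2.
\end{equation}

The score of one sample, that is, the gradient in $\theta$ of its
log-probability, has coordinates $u_l/(1+\theta_lu_l)$. It vanishes if $u=0$.
Given $u\ne0$, its coordinates are independent and centered, with variances
$1/(1-\theta_l^2)\le2$. Let $S_i$ be the sum of the $m$ scores of user $i$. For
fixed $\theta$ and any fixed $y$ with $\|y\|\le1$,
\begin{equation}\label{eq:score}
 \E S_i=0,\qquad \E|\langle y,S_i\rangle|\le\sqrt2\,\kappa,\qquad
 \E\|S_i\|\le\sqrt{2d}\,\kappa,\qquad
 \E\Big\|\sum_iS_i\Big\|\le\sqrt{2nmpd}.
\end{equation}
Second moments give the last bound and the branch $\sqrt{mp}$ of $\kappa$. The
triangle inequality over the $m$ samples gives the branch $mp$.

\medskip\noindent\textbf{Alignment equals correlation with the scores.}
The sample space is finite, so $\phi(\theta):=\E[A\mid\theta]$ is a polynomial
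and $\partial_l\phi_l=\E[A_l\sum_iS_{i,l}\mid\theta]$. Integration by parts in
$\theta_l$ gives
$2\E[\theta_l\phi_l]=\E[(\gamma^2-\theta_l^2)\partial_l\phi_l]$. Summing over
$l$,
\begin{equation}\label{eq:parts}
 \E\langle A,\theta\rangle=\frac{\gamma^2}2\sum_{i=1}^n\E\langle B,S_i\rangle,
 \qquad B_l:=\Big(1-\frac{\theta_l^2}{\gamma^2}\Big)A_l.
\end{equation}
Since $\|B\|\le1$, the sum in~\eqref{eq:parts} is at most $\sqrt{2nmpd}$.

\medskip\noindent\textbf{Privacy limits the correlation.}
Fix $\theta$. Let $B'$ be the value of $B$ in a run where user $i$ is replaced
by an independent copy, so that $B'$ is independent of $S_i$. Given both
datasets, $\langle B,S_i\rangle$ and $\langle B',S_i\rangle$ have
$(\eps,\delta)$-close laws supported in $[-\|S_i\|,\|S_i\|]$. Integrate the
tail probabilities of their positive and negative parts, use
$|e^{\pm\eps}-1|\le2\eps$, and average over the datasets. This gives
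\[
 \E\langle B,S_i\rangle
 \le\E\langle B',S_i\rangle+2\eps\,\E|\langle B',S_i\rangle|+2\delta\,\E\|S_i\|
 \le2\sqrt2\,\kappa(\eps+\delta\sqrt d)\le6\eps\kappa,
\]
by~\eqref{eq:score}. Substituting both bounds into~\eqref{eq:parts},
\[
 \E\langle A,\theta\rangle\le3\gamma^2\min\{\sqrt{nmpd},\,n\eps\kappa\}
 =\frac{3\gamma^2\sqrt d}H\le\frac{\gamma\sqrt d}4.
\]
By~\eqref{eq:risk}, some fixed $\theta$ therefore has
\begin{equation}\label{eq:master}
 \E[F(\widehat w)-F^*]\ge\frac{DLp\gamma}8=\frac D{96}\,Lp\min\{1,H\}.
\end{equation}

\medskip\noindent\textbf{Choosing $p$.}
Let $T_1,T_2,T_3$ be the three terms of~\eqref{eq:rate}. For $p=1$ we have
$L=G_2$ and $G_2H=\max\{T_1,T_2\}$. For $p=\min\{1,\sqrt d/(nm\eps)\}$ we have
$H\ge1$, and $Lp=\min_jG_jp^{1-1/j}$ equals $T_3$ or $G_2$.
Thus~\eqref{eq:master} gives the lower bound $\frac D{96}\min\{G_2,T_i\}$ for
each $i$. The largest $T_i$ is at least $\err_{n,m}/3$.
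\end{proof}

\section{Computational complexity}\label{app:runtime}

\paragraph{A certified solver.}
Privacy requires Step~2 of Algorithm~\ref{alg:prox} to be accurate on every
dataset. Following \citet{lowy2026pure}, we use a stopping rule based on the
observed subgradient norms. Start from $y_1=[w_0]$ and iterate
\[
 y_{t+1}=\Pi_{\W^s}\Big(y_t-\frac{g_t}{\lambda(t+1)}\Big),\qquad
 g_{t,i}=\nabla h_i(y_{t,i})
 +\frac Rs\sum_{l}\frac{y_{t,i}-y_{t,l}}{\|y_{t,i}-y_{t,l}\|},
\]
with $0/0=0$, so that $g_t$ is a subgradient of $\Psi_h$ at $y_t$. Let
$e_t=\|y_t-v(h)\|^2$. Strong convexity and quadratic growth give
$\langle g_t,y_t-v(h)\rangle\ge\lambda e_t$, and therefore
\[
 e_{t+1}\le\frac{t-1}{t+1}e_t+\frac{\|g_t\|^2}{\lambda^2(t+1)^2}.
\]
Multiplying by $t(t+1)$ and summing yields
$\lambda^2t^2e_{t+1}\le\sum_{\tau\le t}\|g_\tau\|^2$. Return $y_{t+1}$ as soon
as this sum is at most $4R^2t^2/s$. Then $e_{t+1}\le r^2/s$, so
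$\brho(y_{t+1},v(h))\le1/s$ by Cauchy--Schwarz.

\paragraph{Total cost.}
Let $K_i=m^{-1}\sum_a\sup_{w\in\W}\|\nabla f(w,z_{i,a})\|$. This is finite on
every dataset, because a differentiable convex function has a continuous
gradient. Since $\|g_{t,i}\|\le K_i+\lambda D+R$, the solver stops within
\[
 \Big\lceil\frac s{4R^2}\sum_i(K_i+\lambda D+R)^2\Big\rceil
\]
iterations. Under~\eqref{eq:strong} we have $\E K_i^2\le G_2^2\le mR^2$, and
minimality of $T$ gives $\lambda D\le2G_2$ in every phase. A phase therefore
takes $O(s^2m)$ iterations in expectation. One iteration needs $sm$ gradients,
$s$ projections onto $\W$, and $O(ds(s+m))$ further arithmetic operations. As
$Ts\le n$, the expected totals are $O(n^3m^2)$ gradients, $O(n^3m)$
projections, and $O(dn^3m(n+m))$ further operations.

\end{document}
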